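# The Price of Positive Definiteness in Thresholding Large Covariance Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The positive definite $\ell_1$-penalized estimator of Xue, Ma and Zou is designed to remove the negative eigenvalues of the soft-thresholding covariance estimator while keeping its accuracy and sparsity. We ask whether such a repair is always possible, and show that it is not. There are well-conditioned Gaussian models, of dimension polynomial in the sample size, in which soft thresholding is consistent in the normalized Frobenius norm, while the positive definite estimator is asymptotically no better than the identity matrix, however it is tuned.

We also determine the cost of positive definiteness for covariance matrices that have condition number at most $\kappa$ and are very close to having $d$ nonzero off-diagonal entries per row, with $d\ge d_0(\kappa)$. Among all positive definite estimators with about $(d-1)^k$ nonzero entries per row, the minimax loss in high dimensions is of order $k^{-1}\{(\sqrt\kappa-1)/(\sqrt\kappa+1)\}^k$. A Chebyshev polynomial of the soft-thresholding estimator attains this order. At threshold $\lambda$, where soft thresholding has loss $O(\lambda)$, the worst-case loss of the $\ell_1$-penalized estimator is of exact order $\lambda^\gamma\{\log(1/\lambda)\}^{\gamma-1}$. The exponent $\gamma<1/2$ is explicit and tends to zero as $d$ grows.

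**Keywords:** Chebyshev polynomials; Frobenius norm; Graph coverings; Minimax lower bound; Positive-definite estimation; Soft-thresholding.

## 1 Introduction

Thresholding is a standard way to estimate a large covariance matrix when the variables have no natural order (Bickel and Levina, 2008; El Karoui, 2008; Rothman, Levina and Zhu, 2009). It is rate optimal over the usual sparsity classes (Cai and Zhou, 2012). Under the Frobenius norm it also satisfies an oracle inequality, so the true matrix only needs to be close to a sparse one (Rigollet and Tsybakov, 2012).

Let $X_1,\dots,X_n$ be independent $N_p(0,\Sigma^0)$ vectors and let $S=n^{-1}\sum_iX_iX_i^T$. We normalize by the dimension throughout:
$$
\langle A,B\rangle=\frac1p\sum_{i,j}A_{ij}B_{ij},\quad \|B\|=\langle B,B\rangle^{1/2},\quad |B|_1=\frac1p\sum_{i\ne j}|B_{ij}|,\quad |B|_0=\frac1p\#\{(i,j):B_{ij}\neq0\}.
$$
Thus $|B|_0$ is the average number of nonzero entries per row. We call $\|B-\Sigma^0\|$ the loss of $B$. We write $\|B\|_{op}$ for the spectral norm and $|B|_\infty$ for the largest absolute entry. The soft-thresholding estimator is
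$$
\hat\Sigma=\arg\min_B F(B),\qquad F(B)=\tfrac12\|B-S\|^2+\lambda|B|_1 .
$$

This matrix can be indefinite. Setting its negative eigenvalues to zero never increases the loss, but typically gives a dense matrix. Xue, Ma and Zou (2012) therefore proposed
$$
\hat\Sigma^+=\arg\min_{B\succeq\epsilon I}F(B), \tag{1}
$$
and Rothman (2012) proposed the minimizer $\breve\Sigma^+$ of $F(B)-\tau\log\det B$. Xue, Ma and Zou proved that $\hat\Sigma^+$ has the Frobenius rate of thresholding when $\Sigma^0$ is exactly sparse. In each of their simulation settings, $\hat\Sigma^+$ is slightly more accurate than $\hat\Sigma$ and almost as sparse. This raises a natural question. *If soft thresholding gives a sparse and accurate estimate, does (1), or any other method, give one that is sparse, accurate and positive definite?*

Existing results do not settle this. The guarantees of Rothman (2012) and Liu, Wang and Zhao (2014) concern the usual sparsity classes. Choi et al. (2019) repair an estimator without changing its support. This at most doubles the spectral loss, but their Frobenius bound needs an additional assumption. On the negative side, Guillot and Rajaratnam (2012, 2015) describe when thresholding destroys positive definiteness. Damase and Pascoe (2026) prove that entrywise thresholding rules that always preserve it must strongly damp the signal. These negative results concern entrywise maps. They do not apply to (1), or to other repairs that use the whole matrix and may create new nonzero entries.

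In this paper we show that the answer is no, and we measure the cost. With $p\sim2n^{12/5}$ and any fixed condition number above one, $\hat\Sigma$ can have squared loss $O(n^{-1/5}\log n)$ while $\hat\Sigma^+$ and $\breve\Sigma^+$ are inconsistent under every tuning. Over a class of nearly sparse matrices, we find the optimal tradeoff between loss and sparsity among all positive definite estimators, and we give a simple algorithm that attains it. We also find the exact worst-case rate of $\hat\Sigma^+$ over this class.

## 2 Chebyshev Correction Algorithm

Fix $\theta\in(0,1)$. Let $\mathcal U(d,\theta,\eta)$ be the set of $p\times p$ covariance matrices $\Sigma^0$ with two properties:

- All eigenvalues of $\Sigma^0$ lie in $[1-\theta,1+\theta]$.
- There is a symmetric matrix $K$, with at most $d$ nonzero off-diagonal entries in each row, such that every row of $\Sigma^0-K$ has Euclidean norm at most $\eta$.

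We call $K$ the sparse part of $\Sigma^0$. Define
$$
b=d-1,\qquad \kappa=\frac{1+\theta}{1-\theta},\qquad z=e^{\alpha}=\frac{\sqrt\kappa+1}{\sqrt\kappa-1}.
$$
Then $\cosh\alpha=1/\theta$, and so $z\le2/\theta$.

Let $\mathcal E$ be the event $\{|S-\Sigma^0|_\infty\le\lambda/4\}$. By Bernstein's inequality there is an absolute constant $C_0$ such that $\Pr(\mathcal E)\ge1-1/p$ whenever $C_0(\log p/n)^{1/2}\le\lambda\le1$. On $\mathcal E$, the diagonal errors of $\hat\Sigma$ are at most $\lambda/4$, and for $i\neq j$,
$$
|\hat\Sigma_{ij}-\Sigma^0_{ij}|\le\min(|\Sigma^0_{ij}|,\,5\lambda/4),\qquad \hat\Sigma_{ij}=0\ \text{ if }|\Sigma^0_{ij}|\le3\lambda/4. \tag{2}
$$
If also $\eta\le\lambda/4$, then $\hat\Sigma$ has at most $d$ nonzero off-diagonal entries per row, and
$$
\text{every row of }\hat\Sigma-\Sigma^0\text{ has Euclidean norm at most }2\lambda\sqrt d. \tag{3}
$$
Soft thresholding therefore obeys the same bound as under exact sparsity.

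To remove the negative eigenvalues, we add a polynomial in $\hat\Sigma$ that is small on $[1-\theta,1+\theta]$ and large on the negative axis. Let $T_k$ be the Chebyshev polynomial of even degree $k\ge2$, and put
$$
Q_k(t)=t+\delta_k\Big\{2+T_k\Big(\frac{1-t}\theta\Big)\Big\},\qquad \delta_k=\frac{\theta}{T_k'(1/\theta)}=\frac{\sqrt{1-\theta^2}}{k\sinh(k\alpha)}.
$$
We have $\delta_k\le\theta$ and $\delta_k\asymp z^{-k}/k$, with constants depending only on $\theta$. Moreover,
$$
Q_k(t)\ge\delta_k\quad\text{for all real }t. \tag{4}
$$
For $t\ge0$, this holds because $T_k\ge-1$ on the real line. For $t<0$, the convexity and positivity of $T_k$ on $[1,\infty)$ give $\delta_kT_k(1/\theta+|t|/\theta)\ge|t|$.

> **Algorithm 1: Chebyshev correction of the soft-thresholding estimator**
>
> 1. Input $S$, $\lambda$, $\theta$ and an even integer $k\geq2$.
> 2. Compute $\hat\Sigma$. Set $\Theta_0=I$ and $\Theta_1=(I-\hat\Sigma)/\theta$.
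> 3. For $j=1,\dots,k-1$, set $\Theta_{j+1}=2\Theta_1\Theta_j-\Theta_{j-1}$.
> 4. Output $\tilde\Sigma_k=\hat\Sigma+\delta_k(2I+\Theta_k)$.

The output is $Q_k(\hat\Sigma)$, which is positive definite for every data set by (4). Chebyshev approximation is a classical tool for functions of sparse matrices, and $1/z$ is familiar as a decay rate for their inverses (Demko, Moss and Smith, 1984; Benzi and Razouk, 2007). What is new is the converse in Section 4: no method can improve on this correction by more than a constant factor.

## 3 Examples

Our lower bounds use two models. Each starts from a sparse graph with a small fraction of outlying eigenvalues, and pulls these eigenvalues back into the bulk. This changes each row very little, so thresholding undoes the change and the outliers return. Kumar et al. (2026) use a related effect against covariance thresholding in sparse principal component analysis. Here we also need the outliers to be impossible to remove by a small sparse correction.

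**Model 1.** Take a $d$-regular graph $G_0$ with no cycle of length at most $g$. Such graphs exist for every $g$ (Erdős and Sachs, 1963). Fix a vertex $o$. For a set $u$ of edges of $G_0$, let $\partial u$ be the set of vertices that have odd degree in $u$.

The variables are the edge sets $u$ for which the symmetric difference $\partial u\,\triangle\,\{o\}$ is a single vertex, denoted $\mathrm{end}(u)$. Join $u$ to $u\triangle\{e\}$ for each edge $e$ at $\mathrm{end}(u)$. Let $A$ be the adjacency matrix of the resulting graph $G$, and set
$$
Y=\frac A{2\sqrt b},\qquad K=I-\theta Y,\qquad \Sigma^0=I-\theta\,\mathrm{clip}(Y).
$$
Here clip truncates the eigenvalues to $[-1,1]$. The graph $G$ is the $\mathbb Z/2$-homology cover used by Arzhantseva, Guentner and Špakula (2012) in coarse geometry.

**Model 2.** Fix an integer $r\ge2$ and a prime $q$. The variables are the subspaces of $\mathbb F_q^{2r+1}$ of dimension $r$ or $r+1$. Two distinct subspaces are joined if one contains the other. Write $[j]=(q^j-1)/(q-1)$. This bipartite graph is regular of degree $d=[r+1]$, and as $q\to\infty$,
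$$
p\sim2q^{r(r+1)},\qquad d\sim q^r .
$$
With $A$ its adjacency matrix, set
$$
Y=q^{-r/2}A,\qquad U=\mathrm{sign}(Y),\qquad \Sigma^0=I-\theta U,
$$
where the sign is applied to the eigenvalues. We show in the Appendix that $Y$ is invertible. Hence $\Sigma^0$ is a correlation matrix whose only eigenvalues are $1\pm\theta$, and the identity matrix has loss exactly $\theta$.

Table 1 summarizes what Theorem 3 proves about sparsity in Model 2. For large $r$, soft thresholding needs very few entries, whereas a consistent estimate with bounded eigenvalues must be nearly dense.

*Table 1. Nonzero entries per row of a consistent estimate in Model 2, up to constants.*

| Requirement on the estimate | Nonzero entries per row |
|---|---|
| None | $p^{1/(r+1)}$ suffice |
| Positive semidefinite | $p^{(2-1/r)/(r+1)}$ are necessary |
| Bounded spectral norm | $p^{r/(r+1)}$ are necessary |

## 4 Theoretical properties

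### 4.1 Optimality of the algorithm

In Lemmas 1 and 2 and Theorems 1 and 2 we assume that
$$
b=d-1\ge100/\theta^2. \tag{5}
$$
In particular, $\sqrt b\ge5z$. The first lemma bounds the cost of the correction.

**Lemma 1.** *Let $k\ge2$ be even, and let $\Sigma^0$ have its eigenvalues in $[1-\theta,1+\theta]$. Let $M$ be symmetric with at most $d$ nonzero off-diagonal entries per row. Suppose every row of $M-\Sigma^0$ has Euclidean norm at most $\theta b^{-k}$. Then $Q_k(M)$ has at most $2b^k$ nonzero entries per row, and $\|Q_k(M)-\Sigma^0\|\le5\delta_k$.*

The second lemma says that in Model 1, a positive semidefinite matrix near $K$ must put a large $\ell_1$ mass outside the support of $K$. Write
$$
|B|_{\rm out}=\frac1p\sum_{i\ne j:\ K_{ij}=0}|B_{ij}| .
$$

**Lemma 2.** *There is $c_\theta>0$, depending only on $\theta$, with the following property. Let $k\ge1$ be an integer, let $\eta>0$, and let $p\ge p_0(d,\theta,k,\eta)$. Then there is a correlation matrix in $\mathcal U(d,\theta,\eta)$ whose sparse part $K$ satisfies*
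$$
\|B-K\|+b^{-k/2}|B|_{\rm out}\ \ge\ c_\theta\,z^{-k}/k\qquad\text{for every }B\succeq0 .
$$

**Theorem 1.** *Let $k\ge2$ be an integer and let $2b^k\le m<2b^{k+1}$. There are constants $c,C>0$, depending only on $\theta$, such that the following hold.*

*(i) Let $\Sigma^0\in\mathcal U(d,\theta,\eta)$ and $4\eta\le\lambda\le\theta/(m\sqrt d)$. On $\mathcal E$, the positive definite estimator $\tilde\Sigma=\tilde\Sigma_{2\lfloor k/2\rfloor}$ has at most $m$ nonzero entries in each row, and*
$$
\|\tilde\Sigma-\Sigma^0\|\le Cz^{-k}/k .
$$

*(ii) For every $\eta>0$ and every $p\ge p_0(d,\theta,k,\eta)$, there is a correlation matrix $\Sigma^0\in\mathcal U(d,\theta,\eta)$ such that*
$$
\inf\{\|B-\Sigma^0\|:\ B\succeq0,\ |B|_0\le m\}\ \ge\ cz^{-k}/k .
$$

Fix $m$ and $0<\eta\le\theta/(4m\sqrt d)$, and let $p\to\infty$ with $\log p/n\to0$. By Theorem 1, the minimax loss, in probability, among positive definite estimators with $m$ nonzero entries per row is of order
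$$
\frac{z^{-k}}k\asymp\frac{\log b}{\log m}\;m^{-\log z/\log b}.
$$
Reaching a small loss $\delta$ thus takes $b^{(1+o(1))\log(1/\delta)/\log z}$ entries per row. Without positive definiteness, $d+1$ entries suffice. The lower bound does not weaken as $\eta$ decreases, and it applies even to a procedure that knows $\Sigma^0$.

### 4.2 Statistical analysis of the $\ell_1$-penalized estimator

For $\lambda>0$, let $Z=(S-\hat\Sigma)/\lambda$. This matrix has zero diagonal and entries in $[-1,1]$. Off the diagonal, $Z_{ij}=\mathrm{sign}(\hat\Sigma_{ij})$ wherever $\hat\Sigma_{ij}\ne0$. Define $D(B)=|B|_1-\langle Z,B\rangle\ge0$. We use the following form of the Pythagorean inequality for Bregman projections.

**Lemma 3.** *For every $B\succeq\epsilon I$,*
$$
\|\hat\Sigma^+-B\|^2+\|\hat\Sigma^+-\hat\Sigma\|^2+2\lambda D(\hat\Sigma^+)\le\|\hat\Sigma-B\|^2+2\lambda D(B).
$$
*Moreover, $D(B)\le2|B|_0^{1/2}\|\hat\Sigma-B\|$.*

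Suppose that $\Sigma^0\succeq\epsilon I$ and that $\hat\Sigma$ gives every nonzero entry of $\Sigma^0$ its correct sign. Then $D(\Sigma^0)=0$, so the constraint in (1) cannot increase the loss. Any harm must therefore come from entries that thresholding misses or gives the wrong sign. The next theorem shows that such entries can change the rate even when their total size is negligible.

**Theorem 2.** *Let $0<\lambda\le\theta^2/(4b)$, $0<\eta\le\lambda^2$ and $0\le\epsilon\le\lambda$. Define*
$$
\gamma=\frac{\log z}{\log z+\frac12\log b}<\frac12 .
$$
*There are constants $c,C>0$, depending only on $d$ and $\theta$, such that the following hold.*

*(i) For every $\Sigma^0\in\mathcal U(d,\theta,\eta)$, on $\mathcal E$,*
$$
\|\hat\Sigma-\Sigma^0\|\le2\lambda\sqrt d,\qquad \|\hat\Sigma^+-\Sigma^0\|\le C\lambda^\gamma\{\log(1/\lambda)\}^{\gamma-1}.
$$

*(ii) For every $p\ge p_0(d,\theta,\lambda,\eta)$, there is a correlation matrix $\Sigma^0\in\mathcal U(d,\theta,\eta)$ such that, on $\mathcal E$,*
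$$
\|\hat\Sigma^+-\Sigma^0\|\ge c\lambda^\gamma\{\log(1/\lambda)\}^{\gamma-1}.
$$

The dimension $p_0$ given by our proof is very large. For the usual choice $\lambda=C_0(\log p/n)^{1/2}$, part (ii) therefore applies when $\log p/n$ tends to zero slowly enough. Model 2 shows that the estimator can also fail in polynomial dimension, and that no tuning avoids this.

**Theorem 3.** *Consider Model 2 with $r\geq2$ and $\theta\in(0,1)$ fixed, $n=\lceil q^{r+1/2}\rceil$, and $q\to\infty$.*

*(i) Let $\lambda=C_0(\log p/n)^{1/2}$. With probability tending to one,*
$$
\|\hat\Sigma-\Sigma^0\|^2=O(q^{-1/2}\log q),\qquad|\hat\Sigma|_0\le(1+o(1))q^r .
$$

*(ii) A sequence of symmetric matrices $B$ satisfies $\|B-\Sigma^0\|\ge\theta-o(1)$ under either of these conditions:*

- *(a) $B\succeq0$ and $|B|_0=o(q^{2r-1})$;*
- *(b) $\|B\|_{op}=o(q^{1/2})$ and $|B|_0=o(q^{r^2})$.*

*(iii) Let $r=2$, so that $p\sim2n^{12/5}$. With probability tending to one,*
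$$
\inf_{\lambda\ge0,\ \epsilon\ge0}\|\hat\Sigma^+-\Sigma^0\|\ge\theta-o(1),\qquad\inf_{\lambda\ge0,\ \tau>0}\|\breve\Sigma^+-\Sigma^0\|\ge\theta-o(1).
$$

Part (iii) covers cross-validation and every other data-driven choice of the tuning parameters. Part (ii)(a) covers every repair that keeps the support of the estimator in (i). There is no conflict with Theorem 2 of Xue, Ma and Zou (2012), whose bound counts every nonzero entry of $\Sigma^0$, however small.

## 5 Conclusions

A well-conditioned covariance matrix can be arbitrarily close to a sparse matrix and yet stay away from every positive semidefinite matrix of comparable sparsity. Consequently, the guarantee for the positive definite $\ell_1$-penalized estimator does not extend from exact sparsity to approximate sparsity in the Frobenius norm, although the guarantee for soft thresholding does. If only accuracy and positive definiteness are wanted, eigenvalue truncation is safe. If sparsity is also wanted, Algorithm 1 gives the optimal compromise on the class studied here.

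These are worst-case results, and Algorithm 1 uses bounds on the spectrum of $\Sigma^0$. We have not determined the smallest dimension at which the rates of Theorems 1 and 2 take effect, or the optimal tradeoff when $\eta$ exceeds the range in Theorem 1(i).

## Appendix: Technical Proofs

**Proof of Lemma 1.** An entry of $Q_k(M)$ vanishes unless its indices are within distance $k$ in the graph of $M$. Each row therefore has at most $1+d\sum_{j=0}^{k-1}b^j\le2b^k$ nonzero entries.

Each row of $(I-M)/\theta$ has Euclidean norm at most $2$ and at most $d+1$ nonzero entries. Hence $\|(I-M)/\theta\|_{op}\le L:=2\sqrt{d+1}$. The polynomial $T_k'$ has leading coefficient $k2^{k-1}$, and its zeros lie in $(-1,1)$ and are symmetric about $0$. Using (5),
$$
\max_{|x|\le L}|T_k'(x)|=T_k'(L)\le k(2L)^{k-1}\le(4L)^{k-1}\le b^k. \tag{6}
$$
For symmetric matrices $M_1,M_2$ with eigenpairs $(\mu_i,u_i)$ and $(\nu_j,v_j)$,
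$$
\|f(M_1)-f(M_2)\|^2=p^{-1}\sum_{i,j}\{f(\mu_i)-f(\nu_j)\}^2(u_i^Tv_j)^2 .
$$
So a Lipschitz function keeps its Lipschitz constant when applied to matrices in the norm $\|\cdot\|$. Since $\|T_k((I-\Sigma^0)/\theta)\|\le1$, we obtain
$$
\|T_k((I-M)/\theta)\|\le1+b^k\|M-\Sigma^0\|/\theta\le2 .
$$
Thus $\|Q_k(M)-M\|\le4\delta_k$. Finally, $1/\theta\le L$, so (6) gives $\|M-\Sigma^0\|\le\theta b^{-k}\le\delta_k$. $\square$

**Proof of Lemma 2.** We use Model 1 with $g$ large.

*Step 1: the graph.* The graph $G$ is $d$-regular, and it is bipartite according to the parity of $|u|$. The map $\mathrm{end}$ sends the neighbors of $u$ bijectively to the neighbors of $\mathrm{end}(u)$. Hence $G$ has no cycle of length at most $g$. Let $\rho$ be its graph distance. Then
$$
|u\triangle v|\le\rho(u,v),\quad\text{with equality if }|u\triangle v|\le g. \tag{7}
$$
This is the comparison in Proposition 3.11 of Arzhantseva, Guentner and Špakula (2012), and we include the argument. Each step in $G$ changes one edge, which gives the inequality. If $0<|u\triangle v|\le g$, then $u\triangle v$ is a forest whose only possible odd vertices are $\mathrm{end}(u)$ and $\mathrm{end}(v)$. It is therefore a path between them. Switching its edges in order leads from $u$ to $v$ in $G$.

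*Step 2: membership in the class.* The eigenvalues of $\Sigma^0$ lie in $[1-\theta,1+\theta]$. Its diagonal entries equal one, because $G$ is bipartite and clip is odd. Row $u$ of $\Sigma^0-K$ has squared norm $\theta^2h(Y)_{uu}$, where $h(x)=\{x-\mathrm{clip}(x)\}^2$ vanishes on $[-1,1]$.

Choose a polynomial $P$ within $\eta^2/2$ of $h$ on $[-d,d]$. If $g>\deg P$, then $P(Y)_{uu}$ equals the corresponding entry for the infinite $d$-regular tree. The adjacency operator of that tree has $\ell_2$ norm $2\sqrt b$ (Kesten, 1959). Hence $|P(Y)_{uu}|\le\max_{[-1,1]}|P|\le\eta^2/2$, and $h(Y)_{uu}\le\eta^2$.

*Step 3: an eigenfunction on the tree.* On functions of the distance from a root, the adjacency operator of the tree acts by
$$
(\mathcal Af)(0)=df(1),\qquad(\mathcal Af)(j)=f(j-1)+bf(j+1)\quad(j\ge1).
$$
Put
$$
\beta=e^{\alpha+1/k},\qquad s=\beta/\sqrt b,\qquad \bar s=1/(\beta\sqrt b),\qquad \xi=\sqrt b\,(\beta+1/\beta).
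$$
By (5), $0<\bar s<s<1$. Both $s$ and $\bar s$ solve $1/x+bx=\xi$. Define
$$
\phi(j)=s^j-\omega\bar s^{\,j},\qquad\omega=\frac{1/s-s}{1/\bar s-\bar s}\in(0,\beta^{-2}].
$$
The choice of $\omega$ gives $d\phi(1)=\xi\phi(0)$, so $\mathcal A\phi=\xi\phi$. Also $0\le\phi(j)\le s^j$ and $\phi(0)\ge1-z^{-2}$.

The function $\bar s^{\,j}$ is square summable on the tree, since $b\bar s^2<1$. As $\xi>2\sqrt b$, its image under $\xi^{-2t}\mathcal A^{2t}$ tends to zero in $\ell_2$. Hence, with $f(j)=s^j$,
$$
\xi^{-2t}\mathcal A^{2t}f\to\phi\quad\text{uniformly as }t\to\infty. \tag{8}
$$

*Step 4: a positive semidefinite certificate.* Let $W_0$ have entries $s^{|u\triangle v|}$. This is a finite analogue of the kernel of Haagerup (1979). It is positive semidefinite, being a principal submatrix of a tensor power of $\left(\begin{smallmatrix}1&s\\ s&1\end{smallmatrix}\right)$. Thus
$$
W=\xi^{-2t}A^tW_0A^t\succeq0 .
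$$

Let $g>8t+2$. If $1\le\rho(u,v)=j\le(g-1)/2$, then $u$ has one neighbor at distance $j-1$ from $v$ and $b$ neighbors at distance $j+1$. Applying this $2t$ times, together with (7), gives
$$
W_{uv}=\xi^{-2t}(\mathcal A^{2t}f)(\rho(u,v))\qquad\text{if }\rho(u,v)\le g/4 .
$$
If $\rho(u,v)>g/4$, then by (7) both sides lie between $0$ and $(d/\xi)^{2t}s^{g/4-2t}$. Given $\zeta>0$, we can therefore choose $t$ by (8), and then $g$, so that
$$
|W_{uv}-\phi(\rho(u,v))|\le\zeta\quad\text{for all }u,v. \tag{9}
$$

*Step 5: the inequality.* By convexity, $\theta\cosh(\alpha+1/k)\ge1+\sqrt{1-\theta^2}/k$. Put $c_1=(1-z^{-2})\sqrt{1-\theta^2}/2$. For small $\zeta$, (9) gives
$$
\langle W,K\rangle\le\phi(0)\{1-\theta\cosh(\alpha+1/k)\}+(d+1)\zeta\le-c_1/k .
$$
Write $W=W'+W''$, where $W'$ keeps the entries with $\rho(u,v)\le k$. Taking also $\zeta\le s^k$, we have
$$
\|W'\|^2\le4\Big(1+\sum_{j=1}^kdb^{j-1}s^{2j}\Big)\le\frac{8e^2z^{2k}}{1-z^{-2}},\qquad|W''|_\infty\le2s^k=2ez^kb^{-k/2}.
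$$
The matrix $K$ vanishes on the support of $W''$. For $B\succeq0$ we have $\langle W,B\rangle\ge0$, and therefore
$$
c_1/k\le\langle W,B-K\rangle\le\|W'\|\,\|B-K\|+|W''|_\infty|B|_{\rm out}.
$$
This proves the lemma when $p$ is the number of vertices of $G$.

For larger $p$, use as many diagonal copies of the model as fit. On the remaining coordinates, which are fewer than half, let $\Sigma^0$ and $K$ be the identity and let $W$ be zero. The same bounds hold with $c_1/2$ in place of $c_1$. $\square$

**Proof of Theorem 1.** (i) By (3), the rows of $\hat\Sigma-\Sigma^0$ have norm at most $2\theta/m\le\theta b^{-k}$. Apply Lemma 1 with $M=\hat\Sigma$ and degree $2\lfloor k/2\rfloor$. Positive definiteness follows from (4).

(ii) Apply Lemma 2 with $k+1$ in place of $k$ and with some $\eta'\le\eta$. If $|B|_0\le m$, the Cauchy–Schwarz inequality gives $|B|_{\rm out}\le\sqrt m\,\|B-K\|$. For $B\succeq0$ it follows that
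$$
\|B-K\|\ge\frac{c_\theta z^{-k-1}}{(1+\sqrt2)(k+1)} .
$$
Take $\eta'$ to be at most half of the right side, and use $\|K-\Sigma^0\|\le\eta'$. $\square$

**Proof of Lemma 3.** Substituting $S=\hat\Sigma+\lambda Z$ shows that $F(B)$ equals $\frac12\|B-\hat\Sigma\|^2+\lambda D(B)$ plus a constant. Strong convexity gives $F(B)\ge F(\hat\Sigma^+)+\frac12\|B-\hat\Sigma^+\|^2$ for every feasible $B$. This is the first claim.

An entry contributes to $D(B)$ only if $B_{ij}\neq0$ and $B_{ij}\hat\Sigma_{ij}\le0$. It then contributes at most $2|B_{ij}|/p\le2|B_{ij}-\hat\Sigma_{ij}|/p$. The Cauchy–Schwarz inequality gives the second claim. $\square$

**Proof of Theorem 2.** Constants here depend only on $d$ and $\theta$. Let $k\ge2$ be the largest even integer with $\lambda b^{k/2}\le\delta_k$. It exists because $\delta_2=\theta^2/4$. By maximality, $\lambda b^{k/2}\asymp\delta_k\asymp z^{-k}/k$. Hence $k\asymp\log(1/\lambda)$ and $z^{-k}\asymp(\lambda k)^\gamma$, so
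$$
\delta_k\asymp\lambda^\gamma\{\log(1/\lambda)\}^{\gamma-1}. \tag{10}
$$

(i) The bound for $\hat\Sigma$ follows from (3). Note that $2\lambda\sqrt d\le\lambda b\le\delta_k$. Since $\eta\le\lambda^2\le\delta_k^2b^{-k}\le\theta b^{-k}$, Lemma 1 applies to $M=K$. So $B=Q_k(K)$ satisfies
$$
B\succeq\delta_kI\succeq\epsilon I,\qquad|B|_0\le2b^k,\qquad\|B-\hat\Sigma\|\le6\delta_k .
$$
By Lemma 3,
$$
\|\hat\Sigma^+-\hat\Sigma\|^2+2\lambda D(\hat\Sigma^+)\le36\delta_k^2+24\sqrt2\,\lambda b^{k/2}\delta_k\le70\delta_k^2. \tag{11}
$$
Thus $\|\hat\Sigma^+-\Sigma^0\|\le10\delta_k$, and (10) gives the claim.

(ii) If $i\ne j$ and $K_{ij}=0$, then $|S_{ij}|\le\lambda/2$ on $\mathcal E$, so $|Z_{ij}|\le1/2$. Therefore (11) gives, for every matrix in the class,
$$
|\hat\Sigma^+|_{\rm out}\le2D(\hat\Sigma^+)\le70\delta_k^2/\lambda\le C_1\delta_kb^{k/2}.
$$
Now take the matrix of Lemma 2, with $k+l$ in place of $k$ and with some $\eta'\le\eta$. Then
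$$
\|\hat\Sigma^+-K\|\ge\frac{c_\theta z^{-k-l}}{k+l}-C_1\delta_kb^{-l/2}\ge\delta_k\Big(\frac{c_2z^{-l}}{1+l}-C_1b^{-l/2}\Big),
$$
where $C_1$ and $c_2>0$ do not depend on $l$. Since $\sqrt b\ge5z$, we can fix $l=l(d,\theta)$ so that the last factor is a positive constant $c_3$. Take $\eta'\le c_3\delta_k/2$ and use (10). $\square$

**Proof of Theorem 3.** We first compute the spectrum of $Y$. Let $M_j$ be the inclusion matrix whose rows are the $j$-dimensional subspaces and whose columns are the $(j+1)$-dimensional ones. Two distinct $j$-dimensional subspaces span a space of dimension $j+1$ exactly when they meet in dimension $j-1$. This gives the classical relation
$$
M_jM_j^T=M_{j-1}^TM_{j-1}+([2r+1-j]-[j])I,\qquad M_0M_0^T=[2r+1].
$$
For $1\le j\le r$, the matrix $M_{j-1}$ has more columns than rows, while $M_r$ is square. By induction, the distinct eigenvalues of $Y$ are $\pm y_0,\dots,\pm y_r$, where
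$$
y_i^2=q^{-r}\sum_{j=r-i}^r([2r+1-j]-[j]),\qquad 1=y_0<y_1<\dots<y_r,\qquad y_i^2\sim q^i .
$$
In particular, $(Y-U)^2\preceq Y^2-I$. The diagonal entries of $Y^2-I$ equal $dq^{-r}-1\le2/q$. Hence
$$
\text{every row of }Y-U\text{ has squared norm at most }2/q. \tag{12}
$$
Since sign is odd, $U_{uv}=0$ whenever $\dim u=\dim v$. Thus $\langle U,I\rangle=0$. As $\|U\|=1$, every symmetric $B$ satisfies
$$
\|B-\Sigma^0\|\ge\langle U,B-\Sigma^0\rangle=\theta+\langle U,B\rangle. \tag{13}
$$
Also $\|\Sigma^0\|<2$, so a matrix with $\|B\|>3$ has loss greater than $\theta$.

*Proof of (i).* By (12), the off-diagonal entries of $\Sigma^0$ outside the graph have sum of squares at most $2/q$ in each row. On $\mathcal E$, (2) then gives
$$
\|\hat\Sigma-\Sigma^0\|^2\le2(d+1)\lambda^2+2/q,\qquad|\hat\Sigma|_0\le d+1+4/(q\lambda^2).
$$
Substitute $\lambda^2\asymp q^{-r-1/2}\log q$.

*Proof of (ii).* We may assume $\|B\|\le3$, so that $|B|_1\le3|B|_0^{1/2}$. Put $\rho(u,v)=\dim u+\dim v-2\dim(u\cap v)$. Both cases use a test matrix that is a function of $\rho$, in the manner of Delsarte (1973).

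(a) The matrix with entries $q^{-\rho(u,v)/2}=|u\cap v|/\sqrt{|u||v|}$ is the Gram matrix of the normalized indicator functions of the subspaces. By the Schur product theorem, the matrix
$$
W_{uv}=q^{-1/2}q^{-(r-1)\rho(u,v)/2}
$$
is positive semidefinite. It equals $q^{-1/2}I+Y$ plus a matrix with zero diagonal and entries in $[0,q^{1/2-r}]$. Combining $\langle W,B\rangle\ge0$ with (12) and (13), we obtain
$$
\|B-\Sigma^0\|\ge\theta-8q^{-1/2}-q^{1/2-r}|B|_1\qquad\text{if }B\succeq0\text{ and }\|B\|\le3. \tag{14}
$$
This proves case (a).

(b) The graph is the doubled Grassmann graph. It is distance-regular, with distance $\rho$ and diameter $2r+1$ (Brouwer, Cohen and Neumaier, 1989, Section 9.3). So the indicator matrix of $\{\rho=j\}$ is $P_j(Y)$ for a polynomial $P_j$ of degree exactly $j$. These matrices have disjoint supports. Hence, with $P=P_{2r+1}$, the matrix $P(Y)$ is orthogonal to every polynomial in $Y$ of degree at most $2r$. The polynomial $P$ is odd because the graph is bipartite.

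Let $p\mu_i$ be the multiplicity of $y_i$, which is also that of $-y_i$, and put $w_i=\mu_iP(y_i)$. For $1\le i\le r$, orthogonality to $x\prod_{l\ne0,i}(x^2-y_l^2)$ gives
$$
|w_i|=\frac{|w_0|}{y_i}\prod_{l\ne0,i}\frac{y_l^2-1}{|y_l^2-y_i^2|}=(1+o(1))\,q^{-i^2/2}|w_0| .
$$
The top eigenvalue $y_r$ is simple and has a constant eigenvector. Thus $P(y_r)$ is the number of complements of a given subspace, which is $q^{r(r+1)}$, and $w_r\to1/2$. By (12), $\sum_{i\ge1}\mu_i=O(q^{-2})$, so $\mu_0\to1/2$. It follows that $|P(1)|\sim q^{r^2/2}$.

The matrix $\Psi=P(Y)/P(1)$ therefore has zero diagonal and entries $O(q^{-r^2/2})$. It agrees with $U$ on the eigenspaces of $\pm y_0$. The trace norm of $\Psi-U$, divided by $p$, is thus at most
$$
2\sum_{i\ge1}(\mu_0|w_i/w_0|+\mu_i)=O(q^{-1/2}).
$$
Hence $|\langle U,B\rangle|\le O(q^{-1/2})\|B\|_{op}+O(q^{-r^2/2})|B|_1=o(1)$, and (13) proves case (b).

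*Proof of (iii).* Now $p\sim2q^6$ and $n\sim q^{2.5}$. Let $B$ be either $\hat\Sigma^+$ or $\breve\Sigma^+$, and let $B_o$ be its off-diagonal part.

For $t\in[0,1]$ and $V\succeq0$, the matrices $B-tB_o$ and $B+tV$ are feasible. For $\breve\Sigma^+$, neither has a smaller determinant than $B$. For the first matrix, this follows from Hadamard's inequality and the concavity of $\log\det$. So $F$ cannot decrease along either path, which gives
$$
\lambda|B|_1\le\langle S-B,B_o\rangle\le\langle S,B_o\rangle, \tag{15}
$$
$$
\langle B,V\rangle\ge\langle S,V\rangle-\lambda|V|_1\qquad\text{for all }V\succeq0. \tag{16}
$$
Put
$$
t_1=\sqrt{6.2\log q},\qquad t_2=\sqrt{6.4\log q},\qquad t_3=\sqrt{6.6\log q}.
$$
The gaps between these numbers tend to infinity. Below, "with high probability" means with probability tending to one. None of the events involved depends on the tuning parameters.

*Case 1: $\lambda>t_2/\sqrt n$.* Let $E$ keep the off-diagonal entries of $S-\Sigma^0$ that exceed $t_1/\sqrt n$ in absolute value. For $i\ne j$, the variance of $X_{1i}X_{1j}$ is $1+(\Sigma^0_{ij})^2$, which is $1+o(1)$ uniformly by (12). Bernstein's inequality gives $\Pr(E_{ij}\neq0)\le q^{-3.1+o(1)}$, so $\mathbb E|E|_0\le q^{2.9+o(1)}$. With high probability, $|E|_\infty^2=O(\log p/n)$. Since $\|E\|^2\le|E|_\infty^2|E|_0$, Markov's inequality gives $\|E\|\le q^{0.22}$ with high probability.

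We may assume $\|B\|\le3$. By (15),
$$
\lambda|B|_1\le3(2+q^{0.22})+t_1n^{-1/2}|B|_1 .
$$
Thus $|B|_1=O(q^{0.22}\sqrt n)=O(q^{1.47})$. Now (14) gives $\|B-\Sigma^0\|\ge\theta-O(q^{-0.03})$.

*Case 2: $\lambda\le t_2/\sqrt n$.* We build a test matrix for (16) from the noise and deduce that $\|B\|\to\infty$.

Let $J$ be the set of the $p/2$ subspaces of dimension $r$. The block of $\Sigma^0$ on $J$ is the identity, so the data columns $x_i\in\mathbb R^n$, $i\in J$, are independent standard Gaussian vectors. Write
$$
e_i=x_i/|x_i|,\qquad R=(e_i^Te_j)_{i,j\in J},\qquad\Lambda=\mathrm{diag}(|x_i|),\qquad\varrho=\max_{i\ne j}|R_{ij}|,
$$
where $|x_i|$ is the Euclidean norm. We use two standard concentration bounds. First,
$$
\|\Lambda-\sqrt nI\|_{op}\le10\sqrt{\log p}\quad\text{with probability at least }1-p^{-10}. \tag{17}
$$
Second, $\Pr(|v^Te_j|>t)\le2e^{-nt^2/2}$ for any fixed unit vector $v$. This implies $\mathbb E\varrho^l=O\{(\log p/n)^{l/2}\}$ for each fixed $l$.

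Let $h(y)=\mathrm{sign}(y)1\{|y|>t_3\}$, and let $a_l$ be its coefficients in the orthonormal Hermite basis. They vanish for even $l$. With $\varphi$ the standard normal density,
$$
a_1=2\varphi(t_3),\qquad a_3=2(t_3^2-1)\varphi(t_3)/\sqrt6,\qquad\pi:=\sum_la_l^2=\Pr(|N(0,1)|>t_3).
$$
All three quantities are $q^{-3.3+o(1)}$. Define matrices on $J$ with zero diagonals by
$$
H_{ij}=h(x_i^Te_j),\qquad N_{ij}=H_{ij}-a_1x_i^Te_j\qquad(i\ne j).
$$
This separates the linear part of the kernel, as in Cheng and Singer (2013):
$$
H=N+a_1\Lambda R-a_1\Lambda. \tag{18}
$$

We claim that $\mathbb E\|N\|_{op}\le q^{1.35+o(1)}$. We use Theorem 5.48 of Vershynin (2012), in the following form. If a matrix with at most $p$ rows and columns has independent rows $v_i$ with a common second moment matrix $\Gamma$, then its expected spectral norm is at most
$$
(p\|\Gamma\|_{op})^{1/2}+C\big(\log p\cdot\mathbb E\max_i|v_i|^2\big)^{1/2}. \tag{19}
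$$
Since $N$ has zero diagonal, it is four times the average, over all ordered partitions $J=J_1\cup J_2$, of its $J_1\times J_2$ block padded with zeros. So it suffices to bound each such block.

Given $(e_j)_{j\in J_2}$, the rows of the block are independent, with $\Gamma_{jj'}=\sum_{l\ge3}a_l^2R_{jj'}^l$. Bounding the row sums of $\Gamma$ gives
$$
\mathbb E\|\Gamma\|_{op}\le\pi+p\,a_3^2\,\mathbb E\varrho^3+p\,\pi\,\mathbb E\varrho^5=(1+o(1))\pi .
$$
Given $x_i$ with $|x_i|\le\sqrt n+10\sqrt{\log p}$, the sum $\sum_jH_{ij}^2$ is binomial with success probability at most $2\exp\{-nt_3^2/(2|x_i|^2)\}\le q^{-3.3+o(1)}$. This sum never exceeds $p$, so Chernoff's bound and (17) give $\mathbb E\max_i\sum_jH_{ij}^2\le q^{2.7+o(1)}$. Each $x_i^Te_j$ with $i\neq j$ is standard normal, and hence
$$
\mathbb E\max_i\sum_jN_{ij}^2\le q^{2.7+o(1)}+O(a_1^2p\log p)=q^{2.7+o(1)} .
$$
The claim follows by applying (19) conditionally and then using Jensen's inequality.

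For the linear part of (18), we use the identity
$$
\sqrt n(\Lambda R+R\Lambda)=\Lambda R\Lambda+nR-(\Lambda-\sqrt nI)R(\Lambda-\sqrt nI).
$$
The first two terms on the right are positive semidefinite, and $\|R\|_{op}\le1+p\varrho$. So, with high probability, $a_1(\Lambda R+R\Lambda)\succeq-q^{0.3}I$ and $a_1\|\Lambda\|_{op}\le1$.

Extend $H$ by zeros to a $p\times p$ matrix and put
$$
V=(H+H^T)/2+q^{1.4}I .
$$
By (18) and the bounds above, with high probability $V\succeq0$ and $\|V\|\le2q^{1.4}$.

Finally, $S_{ij}=|x_j|\,x_i^Te_j/n$ for $i,j\in J$. On the event (17), for large $q$, every nonzero $H_{ij}$ satisfies
$$
S_{ij}H_{ij}-\lambda\ge(t_3-1-t_2)/\sqrt n\ge1/\sqrt n .
$$
The number of nonzero entries in each column $j\in J$ of $H$ is binomial with parameters $p/2-1$ and $\pi$. With high probability, all these counts are at least $p\pi/4$. Since $\langle S,I\rangle\ge0$, (16) gives
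$$
2q^{1.4}\|B\|\ge\langle B,V\rangle\ge\frac1p\sum_{i\ne j}(S_{ij}H_{ij}-\lambda|H_{ij}|)\ge\frac{p\pi}{8\sqrt n}=q^{1.45+o(1)} .
$$
Thus $\|B\|\to\infty$ uniformly over the tuning parameters in Case 2. Together with Case 1, this proves (iii). $\square$
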